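# Noise attenuation can make the bundle method of centers exponentially slow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate how many oracle calls Kiwiel's inexact proximal bundle method of centers needs to reach objective accuracy $\delta$. We assume a feasible start, a Slater point, bounded oracle subgradients, and stepsizes changed only by noise attenuation. Let $\chi$ be a Slater constant, which is at least one plus the Lagrange multiplier. For an exact oracle our bound is polynomial in $\chi$ and $1/\delta$. For oracle errors $\epsilon$ and a fixed descent parameter, it gains the factor $(1+4\chi\epsilon/\delta)^{O(\chi)}$. The multiplier does belong in the exponent. For $\chi\ge36$ and $22\delta<\chi\epsilon\le1$, we give a linear program of high dimension on which the method, with $\epsilon$-accurate pricing and no deletion of columns, needs $(\chi\epsilon/22\delta)^{\chi/3}$ calls. In dimension $O(\chi)$ it can need $2^{\Omega(\chi/\log\chi)}$ calls. Moving the prox center, instead of enlarging the stepsize, restores the bound of the exact case at every error level.

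**Key words.** nondifferentiable optimization, proximal bundle methods, inexact oracles, oracle complexity, column generation

**AMS subject classifications.** 65K05, 90C25, 90C60

## 1. Introduction

Consider the convex program

$$f_*:=\inf\{f(u):h(u)\le0,\ u\in C\},\tag{1.1}$$

where $C\subset\mathbb R^m$ is closed and convex, $f$ and $h$ are finite and convex, and $\sigma:=-h(\mathring u)>0$ for some $\mathring u\in C$. At each $u\in C$ an oracle returns affine functions $f_u\le f$ and $h_u\le h$ with

$$f_u(u)\ge f(u)-\epsilon_f,\qquad h_u(u)\ge h(u)-\epsilon_h,\qquad|\nabla f_u|,\ |\nabla h_u|\le G.\tag{1.2}$$

The method does not know the errors. We write $\epsilon:=\max\{\epsilon_f,\epsilon_h\}$.

Kiwiel [Kiw08] solves (1.1) by proximal bundle steps on the improvement function

$$e(\cdot;\tau):=\max\{f(\cdot)-\tau,\ h(\cdot)\}.$$

When oracle errors spoil the predicted decrease, he multiplies the stepsize by 10, a device known as *noise attenuation* [Kiw06]. He obtains $f\le f_*+\epsilon_f$ and $h\le\epsilon_h$ asymptotically, with no boundedness assumption. He also reports that the method is sensitive to the scaling of $h$.

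The asymptotic guarantee is unaffected by scaling. We ask whether scaling and noise interact in the time needed to approach it.

They do, exponentially. We study phase 2 of the method, with stepsizes changed only by noise attenuation. Let $\delta$ be the required objective accuracy. Let $\chi$ be the constant of section 2.2, which is at least one plus the Lagrange multiplier.

- An exact oracle is called $O(\chi^4/\delta^3)$ times when the other data are fixed. For an inexact one this bound is multiplied by at most $(1+4\chi\epsilon/\delta)^{80\chi/\kappa}$, where $\kappa$ is the descent parameter. For an exactly known affine objective, $\kappa$ may be replaced by 1 here (Theorem 3.2).
- If $\chi\ge36$ and $22\delta<\chi\epsilon\le1$, column generation with all columns retained may need $(\chi\epsilon/22\delta)^{\chi/3}$ calls (Theorem 5.1). This uses high dimension, but a nearly exponential count already occurs in dimension $O(\chi)$.
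- A one-line change of the attenuation step gives the bound of the exact case for all $\epsilon$ (Theorem 4.1).

The cause is a feedback. Noise can raise the stepsize in proportion to the squared distance from the center to a solution. The next descent step can then multiply that distance by a constant, while closing only a fraction $O(1/\chi)$ of the objective gap.

As for earlier work, efficiency estimates for proximal bundle methods with exact oracles and no functional constraint are given in [Kiw00, DuR17, LiM21, DiG23, LiZ26]. Díaz and Grimmer [DiG23] leave inexact oracles as a question for future research. The analyses of noise attenuation in [Kiw06, Kiw08, OSL14, AcS14] are asymptotic, and we know of no complexity bound for it. Level methods are a different family. For constrained problems they have polynomial bounds [LNS18, DLL24], and they can treat inexact oracles without attenuation [AcO14]. We do not claim that our modification is optimal among all methods.

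Our count of null steps adapts [Kiw00, DiG23]. Keeping the prox center apart from the best point is an idea of [LiM21]. The lower bound borrows the use of fresh coordinates from [NeY83], and Lemma 5.2(ii) is related to the slow example for Kelley's method in [Nes04, section 3.3.2].

Section 2 states the method and its basic estimates, and section 3 bounds its complexity. Section 4 gives the modification. Section 5 proves the lower bound for column generation.

## 2. The method of centers in phase 2

**2.1. The method.** The models $\check f\le f$ and $\check h\le h$ are maxima of stored linearizations, and $\check e:=\max\{\check f-\tau,\check h\}$. Given a center $\hat u\in C$ and a stepsize $t>0$, put

$$u^+:=\arg\min_C\Big\{\phi:=\check e+\tfrac1{2t}|\cdot-\hat u|^2\Big\},\qquad p:=\frac{\hat u-u^+}{t},\tag{2.1}$$

$$v:=-\check e(u^+),\qquad\eta:=-\phi(u^+)=v-\tfrac t2|p|^2.$$

By optimality, some convex combination $\bar e$ of the active affine pieces of $\check e$ satisfies $\bar e(u^+)=-v$ and

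$$e(u;\tau)\ge\check e(u)\ge\bar e(u)\ge-v+\langle p,u-u^+\rangle\quad\text{for all }u\in C.\tag{2.2}$$

Expanding a square, we obtain

$$|u^+-u|^2\le|\hat u-u|^2+2t\,[\eta+\bar e(u)]\quad\text{for all }u\in C.\tag{2.3}$$

ALGORITHM 2.1.

*Step 0 (initialization).* Take $\kappa\in(0,1)$, $t_1>0$, and $u^1\in C$ with $h_{u^1}(u^1)\le0$. Set $\hat u:=u^1$, $t:=t_1$, $\tau:=\tau_1:=f_{u^1}(u^1)$, $\check f:=f_{u^1}$, and $\check h:=h_{u^1}$.

*Step 1 (trial point).* Solve (2.1).

*Step 2 (noise attenuation).* If $\eta<0$, set $t:=10t$ and go to Step 1.

*Step 3 (descent test).* Call the oracle at $u^+$. If $\max\{f_{u^+}(u^+)-\tau,\ h_{u^+}(u^+)\}\le-\kappa v$, make a *descent step*: $\hat u:=u^+$ and $\tau:=f_{u^+}(u^+)$. Otherwise the step is *null*.

*Step 4 (bundle update).* Store the two new linearizations. Older ones may be deleted or replaced by convex combinations, provided that the new $\check e$ majorizes $\bar e$ after a null step. Go to Step 1.

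This is phase 2 of [Kiw08, Algorithm 2.6], with the stepsize left unchanged at its Step 7. Its attenuation test is equivalent to $\eta<0$ by [Kiw08, Lemma 2.5(ii)]. Its stopping test, which we omit, can succeed only when $\tau\le f_*$.

The last descent point (initially $u^1$) satisfies

$$f\le\tau+\epsilon_f,\qquad h\le\epsilon_h.\tag{2.4}$$

A descent step lowers $\tau$ by at least $\kappa_0v$, where $\kappa_0:=\kappa$ in general. If $f$ is affine and the oracle returns $f$ itself, we may take $\kappa_0:=1$, because $f(u^+)-\tau\le\check e(u^+)$.

**2.2. Comparison points.** Fix a feasible point $\bar u$, for instance a solution. Put $\Delta:=\tau-f(\bar u)$ and $\Delta_1:=\tau_1-f(\bar u)$, and assume $\Delta_1>0$. Let

$$R\ge\max\{|u^1-\bar u|,\ |\mathring u-\bar u|\},\qquad\chi:=\max\Big\{1,\ \frac{\Delta_1}{\sigma},\ 1+\frac{f(\mathring u)-f(\bar u)}{\sigma}\Big\}.$$

If $\bar u$ is optimal, every Lagrange multiplier is at most $\chi-1$.

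For $0<w\le\Delta/\chi$, let $u_w:=\bar u+(w/\sigma)(\mathring u-\bar u)\in C$. Convexity gives $h(u_w)\le-w$ and $f(u_w)-\tau\le(\chi-1)w-\Delta$. Hence

$$e(u_w;\tau)\le-w,\qquad|\hat u-u_w|^2\le2|\hat u-\bar u|^2+2R^2.\tag{2.5}$$

LEMMA 2.2. *Let $0<w\le\Delta/\chi$ and $2|\hat u-\bar u|^2+2R^2\le B$.*

(i) *If $\eta\ge0$, then $v\ge\min\{w/2,\ tw^2/8B\}$.*

(ii) *If $\eta<0$, then $t<B/2w$. If also $e(\hat u;\tau)\le\epsilon$, then*

$$t<B\varphi(w),\qquad\text{where}\quad\varphi(w):=\frac{4\epsilon}{w(w+4\epsilon)}.$$

*Proof.* By (2.2) and (2.5),

$$w\le v-t|p|^2+|p|\sqrt B.\tag{2.6}$$

(i) Here $|p|^2\le2v/t$. So $w\le v+\sqrt{2vB/t}$, and one of the two terms is at least $w/2$.

(ii) The first bound follows from (2.3) at $u_w$. Next, (2.2) at $\hat u$ gives $t|p|^2-v\le\epsilon$. Since $v<t|p|^2/2$, we get $t|p|^2<2\epsilon$, and (2.6) gives $w<|p|\sqrt B$. Thus $t<2\epsilon B/w^2$. Finally, $\min\{1/2w,\ 2\epsilon/w^2\}\le\varphi(w)$. □

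**2.3. Null steps.** A *cycle* is a maximal sequence of calls at Step 3 separated only by null steps, with Step 2 inactive between them.

LEMMA 2.3. *Suppose that $\check e(\hat u)\ge-tG^2/2$ at the start of a cycle, and that $v\ge\underline v>0$ throughout it. Then the cycle has at most $96tG^2/((1-\kappa)^2\underline v)$ calls.*

*Proof.* The model is $G$-Lipschitz, so initially $\eta\le tG^2$. Also $|p|\le G$, because $t|p|^2\le\check e(\hat u)-\check e(u^+)\le Gt|p|$.

After a null step, the new model majorizes both $\bar e$ and an affine function whose value at $u^+$ exceeds $-\kappa v$. For $u\in C$ and $d:=|u-u^+|$, inequality (2.2) therefore bounds the new subproblem objective from below by

$$-\eta+d^2/2t+[(1-\kappa)v-2Gd]_+.$$

So $\eta$ does not increase within the cycle, and $v\le\eta+tG^2/2\le\frac32tG^2$. Distinguishing whether $d\ge(1-\kappa)v/4G$, we find that $\eta$ drops by at least $\gamma v^2$, where $\gamma:=(1-\kappa)^2/(32tG^2)$.

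At every call, $v\ge\eta\ge0$. While $\eta>\underline v$, each null step raises $1/\eta$ by at least $\gamma$. Afterwards each null step lowers $\eta$ by at least $\gamma\underline v^2$. Each of these two parts has at most $1+1/(\gamma\underline v)$ calls, and $\gamma\underline v\le1/2$. □

The first hypothesis always holds in Algorithm 2.1. Indeed, $\check e(\hat u)\ge0$ at the start and after a descent step, while $\check e(\hat u)\ge-\eta>0$ whenever Step 2 acts.

## 3. Efficiency

Fix $\delta\in(0,\Delta_1)$. We count the calls made at Step 3 while $\Delta>\delta$. Once $\Delta\le\delta$, the point in (2.4) has $f\le f(\bar u)+\epsilon_f+\delta$ and $h\le\epsilon_h$. Put

$$\mathcal N(B):=\frac{24000\,\chi^2G^2t_1}{\kappa_0(1-\kappa)^2\,\delta}\Big(1+\frac{\chi B}{t_1\delta}\Big)^2,\qquad B_0:=4R^2+\frac{4t_1\Delta_1}{\kappa_0}.$$

LEMMA 3.1. *Suppose that $2|\hat u-\bar u|^2+2R^2\le B$ as long as $\Delta>\delta$. Then Algorithm 2.1 reaches $\Delta\le\delta$ within $\mathcal N(B)$ calls.*

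*Proof.* For $j\ge0$, consider the period in which $2^j\delta<\Delta\le2^{j+1}\delta$. Put $w:=2^j\delta/\chi$ and $X:=1+B/(t_1w)$.

By Lemma 2.2(ii), during this period

$$t_1\le t\le t_1+5B/w\le5t_1X.$$

So Step 2 acts at most $\log_{10}(5X)\le X$ times.

The number $\underline v:=\min\{w/2,\ tw^2/8B\}$ of Lemma 2.2(i) satisfies

$$1/\underline v\le8X/w,\qquad t/\underline v\le10t_1X/w.$$

Hence the period has at most $1+8\chi X/\kappa_0$ descent steps, and at most $12\chi X/\kappa_0$ cycles. By Lemma 2.3, each cycle has at most $960t_1G^2X/((1-\kappa)^2w)$ calls. The product of the last two bounds at least halves when $j$ increases by 1. Summing over $j$ gives the claim. □

It remains to see how far the centers can travel.

THEOREM 3.2. *Algorithm 2.1 reaches $\Delta\le\delta$ within $\mathcal N(B_\epsilon)$ calls, where*

$$B_\epsilon:=B_0\Big(1+\frac{4\chi\epsilon}{\delta}\Big)^{40\chi/\kappa_0}.$$

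*Proof.* Start with $B:=4R^2$, and add $4tv$ to $B$ at each descent step. While $\Delta>0$ we have $e(\bar u;\tau)\le0$. Since $\eta\le v$, inequality (2.3) shows that $2|\hat u-\bar u|^2+2R^2\le B$ throughout.

Let $w:=\Delta/\chi$. By (2.4), $e(\hat u;\tau)\le\epsilon$. The quantity $B\varphi(w)$ is nondecreasing along the run, so Lemma 2.2(ii) gives $t\le t_1+10B\varphi(w)$. A descent step therefore replaces $B$ by at most

$$(B+4t_1v)\exp(40v\varphi(w)).$$

It also lowers $w$ by at least $\kappa_0v/\chi$. Summing over the descent steps that end with $\Delta>\delta$, we get $\sum v\le\Delta_1/\kappa_0$ and, since $\varphi$ is nonincreasing,

$$\sum v\varphi(w)\le\frac\chi{\kappa_0}\int_{\delta/\chi}^\infty\varphi=\frac\chi{\kappa_0}\ln\Big(1+\frac{4\chi\epsilon}\delta\Big).$$

Thus $B\le B_\epsilon$, and Lemma 3.1 applies. □

*Remark* 3.3. (i) For $\epsilon=0$ the bound is $\mathcal N(B_0)$. The same bound holds up to an absolute factor when $\epsilon\le\kappa_0\delta/\chi^2$.

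(ii) Suppose the set $\{u\in C:f(u)\le\tau_1+\epsilon_f,\ h(u)\le\epsilon_h\}$ has diameter $D$. It contains $\bar u$ and all centers, so Lemma 3.1 gives the bound $\mathcal N(2D^2+2R^2)$. An exponential slowdown therefore requires this set to be very large or unbounded.

## 4. A modification

By (2.3), a trial point with $\eta<0$ is closer than the center to every $u\in C$ with $e(u;\tau)\le0$. This suggests accepting it as the center without evaluating it.

*Step 2′ (center shift).* If $\eta<0$, set $\hat u:=u^+$ and go to Step 1, leaving $t$ and $\tau$ unchanged.

The approximate solution is still the last descent point, so (2.4) remains valid. With an exact oracle neither Step 2 nor Step 2′ ever acts, and the two methods coincide.

THEOREM 4.1. *With Step 2′ in place of Step 2, the method reaches $\Delta\le\delta$ after finitely many shifts and at most $\mathcal N(B_0)$ calls, whatever $\epsilon_f$ and $\epsilon_h$ are. In particular, $\lim\tau\le f_*$, even if* (1.1) *has no solution.*

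*Proof.* Now $t\equiv t_1$. While $\Delta>0$, inequality (2.3) shows that a shift does not increase $|\hat u-\bar u|^2$, and that a descent step increases it by at most $2t_1v$. Hence $2|\hat u-\bar u|^2+2R^2\le B_0$ as long as $\Delta>\delta$.

After a shift, $\check e(\hat u)=-v>-t|p|^2/2\ge-tG^2/2$. So Lemma 2.3 still applies.

Consider a period from the proof of Lemma 3.1, with $B=B_0$. By (2.3) and (2.5), each shift lowers $|\hat u-u_w|^2$ by at least $2t_1w$. The descent steps that stay within the period raise it by at most $2t_1\chi w/\kappa_0$ in total. The period therefore has at most $X/2+\chi/\kappa_0$ shifts. It again has at most $12\chi X/\kappa_0$ cycles, and the count is as before.

The last assertion follows because $\bar u$ and $\delta$ are arbitrary. □

## 5. Column generation for LP problems

As in [Kiw08, section 5], we treat the dual of $\min\{c\lambda:A\lambda\ge b,\ \lambda\ge0\}$, where $c>0$, as problem (1.1) with

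$$C=\mathbb R^m_+,\qquad f(u)=-ub,\qquad h(u)=\max_i(uA_i-c_i),\qquad\mathring u=0.\tag{5.1}$$

The objective is exact, so $\kappa_0=1$. The *pricing oracle* returns a column whose value is within $\epsilon$ of $h(u)$.

THEOREM 5.1. *Let $\kappa\in(0,1)$, $t_1\ge1$, $\mu\ge35$, $\chi:=1+\mu$, and $0<\epsilon\le1/\chi$. Let $\delta>0$ satisfy $Q:=\chi\epsilon/(22\delta)>1$, and let $n$ be the largest integer with $(1-6/\chi)^{n-1}>1/Q$. Take either*

(i) *$k:=J:=10^n$, in which case $J\ge Q^{\chi/3}$; or*

(ii) *$k:=\lfloor n/\log_{10}(5n)\rfloor\le n$ and $J:=2^k-1$.*

*Then there are a problem* (5.1) *of dimension $m=1+n+k$, a feasible starting point, and an $\epsilon$-accurate pricing oracle with the following properties. The problem has the unique multiplier $\mu$, and for a solution $\bar u$ its constants are $G=3$, $R=1$, $\Delta_1\le1$, and $\chi$. If no column is deleted, the first $J$ points evaluated by Algorithm 2.1 all have $f>f_*+\delta$.*

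Since $6/\chi\le-\ln(1-6/\chi)\le6.6/\chi$, we have

$$\chi\ln Q/6.6\le n\le1+\chi\ln Q/6.\tag{5.2}$$

This gives the inequality in (i).

In the proof, $n$ descent steps drive the stepsize up to $10^{n-1}t_1$. The large stepsize then permits $J$ consecutive null steps.

**5.1. Slow sequences.** Given $a_1,\dots,a_J\in\mathbb R^k_+\setminus\{0\}$, let $\zeta_j$ be the least-norm solution of $\langle a_i,\zeta\rangle\ge1$ for $i\le j$, with $\zeta_0:=0$. For $j\ge1$, the optimality conditions show that $\zeta_j/|\zeta_j|^2$ is a convex combination of the active $a_i$. In particular, $\zeta_j\ge0$.

We call the sequence *slow of size $\Lambda$* if, for all relevant $j$,

$$|a_j|^2\le5/4,\qquad\langle a_{j+1},\zeta_j\rangle\le1/4,\qquad|\zeta_j|^2\le\Lambda.$$

LEMMA 5.2. (i) *The unit vectors of $\mathbb R^J$ form a slow sequence of size $J$.*

(ii) *$\mathbb R^k_+$ contains a slow sequence of length $2^k-1$ and size $(5k)^k$.*

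*Proof.* Part (i) is immediate. For (ii), start from $a_1=1\in\mathbb R$, with the bounds $\theta=0$ on $\langle a_{j+1},\zeta_j\rangle$ and $\Lambda=1$ on $|\zeta_j|^2$. Given a sequence of length $J$ with bounds $\theta$ and $\Lambda$, put $\ell^2:=4k\Lambda$ and form

$$(a_1,1/\ell),\dots,(a_J,1/\ell),\quad(0,1/\ell),\quad(a_1,0),\dots,(a_J,0).$$

Along the first block the least-norm solutions are $((1-\lambda)\zeta_j,\lambda\ell)$, where

$$\lambda=\frac{|\zeta_j|^2}{|\zeta_j|^2+\ell^2}\le\frac1{4k}.$$

From the middle vector on they are $(\zeta_j,\ell)$, $j=0,\dots,J$; these satisfy the first block by nonnegativity. Thus $\theta$ and $\max_j|a_j|^2$ grow by at most $1/4k$, and $\Lambda$ is multiplied by $4k+1$. Apply this construction $k-1$ times. □

In both cases of the theorem we obtain a slow sequence of length $J$ and size $10^n$ in $\mathbb R^k$. We fix it from now on.

**5.2. The linear program.** Write $u=(y,x)$ with $x\in\mathbb R^{n+k}$. Let $\mathbf e_1,\dots,\mathbf e_n$ be the first $n$ unit vectors of the $x$-space, and place the $a_j$ and $\zeta_j$ in its last $k$ coordinates. With $\rho:=\mu/\chi$, define

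$$w_l:=\frac\epsilon{11}\Big(1-\frac6\chi\Big)^{l-1},\qquad s_l:=\frac{5w_l}\rho,\qquad t_l:=10^{l-1}t_1,$$

$$T_l:=\rho(t_l-6w_l),\qquad M_l:=T_1+\dots+T_l.$$

Since $\rho\ge35/36$ and $w_1\le1/396$, we have

$$0.98\rho t_l\le T_l\le M_l\le\tfrac{10}9\rho t_l,\qquad s_{l+1}<s_l\le\tfrac65s_{l+1},\qquad2s_1\le\epsilon.\tag{5.3}$$

Choose $\beta_l>0$ so that $\xi_l:=\sum_{i\le l}\beta_i\mathbf e_i$ satisfies $s_l|\xi_l|^2=M_l$. Then $\beta_l^2\ge T_l/s_l$. Put $q_l:=-\xi_l/|\xi_l|^2$ and

$$g_1:=q_1,\qquad g_l:=-q_{l-1}-2\mathbf e_l/\beta_l\quad(2\le l\le n),\qquad g_j':=-q_n-2a_j\quad(1\le j\le J).$$

Let $\Gamma$ consist of these vectors and $0$. We call its elements columns. The problem is

$$f(y,x):=-y,\qquad h(y,x):=\frac{y-1}\mu+\max_{g\in\Gamma}\langle g,x\rangle.\tag{5.4}$$

It has the form (5.1), with $f_*=-1$, the solution $\bar u=(1,0)$, and $\sigma=1/\mu$. Its dual function equals $-\mu'/\mu$ for $\mu'\ge\mu$ and $-\infty$ for $0\le\mu'<\mu$, so $\mu$ is the only multiplier. By (5.3), $|q_l|^2\le0.02$, $|g_l|^2\le0.1$, and $|g_j'|^2\le5.02$. With $u^1:=(1-\chi w_1,0)$, the constants are as stated in the theorem.

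Direct calculation gives

$$\langle g_i,\xi_l\rangle=-1\quad(i\le l),\qquad\langle g_{l+1},\xi_l\rangle=1,\qquad\langle g,\xi_l+\zeta_j\rangle\le1\quad(g\in\Gamma).\tag{5.5}$$

Also $q_l=(1-\alpha)q_{l-1}+\alpha g_l$ for $\alpha=\beta_l^2/(2|\xi_l|^2)$. By induction, $q_l\in\operatorname{co}\{g_1,\dots,g_l\}$.

The next lemma will determine every evaluated trial point.

LEMMA 5.3. *Let the center be $(1-\chi w,\ \hat s\xi)$, where $w>0$ and $0\ne\xi\ge0$. Let $\zeta\ge0$ be orthogonal to $\xi$. Suppose that all stored columns satisfy $\langle g,\xi+\zeta\rangle\le-1$. Suppose that the convex hull of those with equality contains $q:=-\xi/|\xi|^2$ and, if $\zeta\ne0$, also $-q-2\zeta/|\zeta|^2$. Let the positive numbers $s,v,T$ satisfy*

$$v=w+\rho s,\qquad T=\rho(t-v),\qquad s(|\xi|^2+|\zeta|^2)=\hat s|\xi|^2+T,\tag{5.6}$$

*and $s|\zeta|^2\le2T$. Then $u^+=(1-\chi w+v,\ s(\xi+\zeta))$, and the predicted decrease is $v$. At $u^+$, any column $g$ has the value*

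$$-v+s+s\langle g,\xi+\zeta\rangle.\tag{5.7}$$

*Proof.* The first equation of (5.6) gives $(v-\chi w)/\mu=-v+s$. This proves (5.7) at the stated point, where consequently $f-\tau=\check h=-v$.

Put $\omega:=s|\zeta|^2/T\in[0,2]$ and

$$\bar g:=(1-\omega)q-\omega\zeta/|\zeta|^2,$$

with $\bar g:=q$ if $\zeta=0$. This is a convex combination of active columns. By (5.6), $T\bar g=\hat s\xi-s(\xi+\zeta)$.

Give the weight $T/t\in(0,1)$ to this combination and the remaining weight to $f-\tau$. The resulting subgradient of $\check e$ is

$$\big(-1+T/(\rho t),\ T\bar g/t\big)=(\hat u-u^+)/t.$$

This is the optimality condition for (2.1), and the stated point lies in $C$. □

**5.3. Proof of Theorem 5.1.** Let $z_l:=(1-\chi w_{l+1},\ s_l\xi_l)$ and $z_0:=u^1$. The oracle returns the following columns:

- $g_1$ at $u^1$, and $g_l$ at $z_l$ for $1\le l\le n$;
- $g_{l+1}$ at the first point evaluated after $z_l$, for $1\le l<n$;
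- $g_1',\dots,g_J'$, in this order, at the $J$ points evaluated after $z_n$.

The formulas below show that these points are distinct. Elsewhere the oracle is exact.

*(a) Descent steps.* Suppose that the center is $z_{l-1}$, the stepsize is $t_l$, and the stored columns are $g_1,\dots,g_l$. This holds initially with $l=1$.

Apply Lemma 5.3 with $w=w_l$, $s=s_l$, $v=6w_l$, and $T=T_l$. Take

$$(\hat s,\xi,\zeta)=(0,\xi_1,0)\ \text{ if }l=1,\qquad(\hat s,\xi,\zeta)=(s_{l-1},\xi_{l-1},\beta_l\mathbf e_l)\ \text{ if }l\ge2.$$

Equations (5.6) hold by construction, and $s|\zeta|^2\le M_l\le2T_l$. Hence $u^+=z_l$.

For $l\ge2$ we have $s_{l-1}-s_l\le s_l/5$. So for every $l$, (5.3) gives

$$|z_l-z_{l-1}|^2\le v^2+\tfrac{26}{25}s_lM_l\le vt_l+\tfrac{26}{25}\cdot\tfrac{50}9w_lt_l\le2vt_l.$$

Thus $\eta\ge0$, and the oracle is called. It reports the constraint value $-v$, so a descent step to $z_l$ follows.

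*(b) Null steps.* Suppose that the center is $z_l$ and $t=t_l$. If $l<n$, let the stored columns be $g_1,\dots,g_l$, and put $\zeta:=0$. If $l=n$, let them be $g_1,\dots,g_n,g_1',\dots,g_j'$ with $0\le j<J$, and put $\zeta:=\zeta_j$.

In both cases the assumptions of Lemma 5.3 on the columns hold with $\xi=\xi_l$. Moreover,

$$s_l|\zeta|^2\le t/2,$$

because $t_n/(2s_n)\ge10^{n-1}/\epsilon\ge10^n$.

Take $w=w_{l+1}$ and $\hat s=s_l$, and eliminate $v$ and $T$ from (5.6). The left side of its last equation minus the right side is an increasing affine function of $s$. At $s=s_l$ it is at most $t/2-T_l<0$. So its root satisfies $s>s_l$.

Since $T\le\rho t\le M_l/0.98$, we also have $s\le2.03s_l$. Therefore

$$v\le12w_l,\qquad T\ge0.94t,\qquad s|\zeta|^2\le1.02t\le2T.$$

Lemma 5.3 thus gives $u^+$.

To check Step 2, put $v_0:=w_{l+1}+\rho s_l$ and consider the point $(1-\chi w_{l+1}+v_0,\ s_l(\xi_l+\zeta))$. There

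$$\phi=-v_0+\frac{v_0^2+s_l^2|\zeta|^2}{2t}\le-v_0+\frac{v_0}2+\frac{s_l}4\le0.$$

So $\eta\ge0$, and the oracle is called at $u^+$.

The returned column satisfies $\langle g,\xi_l+\zeta\rangle\ge1/2$, by (5.5) or by slowness. By (5.7), its value is at least $-v+3s/2$. This is positive, since $v=w_{l+1}+\rho s\le6s/5$. Hence the step is null.

*(c) Attenuation.* Suppose that $l<n$ and that $g_{l+1}$ has just been stored. The center is $z_l$, and $t=t_l$. Combining $f-\tau$ and this column with the weights $1-\rho$ and $\rho$ gives

$$\check e(y,x)\ge-w_{l+1}+\rho\langle g_{l+1},x\rangle.$$

By (5.3),

$$\rho t_l|g_{l+1}|^2\le\rho t_ls_l\Big(\frac1{M_l}+\frac4{T_{l+1}}\Big)\le\frac{1.4}{0.98}\,s_l.$$

Minimize the affine minorant plus the prox term over the whole space. Using (5.5), we obtain

$$-\eta\ge-w_{l+1}+\rho s_l-\tfrac12t_l\rho^2|g_{l+1}|^2\ge-w_{l+1}+0.28\rho s_l=1.4w_l-w_{l+1}>0.$$

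So Step 2 raises the stepsize to $t_{l+1}$. This is the situation of (a), with $l+1$ in place of $l$.

*(d) Conclusion.* By induction the method reaches $z_n$, and by (b) it then makes $J$ null steps.

By (5.5) and (5.7), the pricing error is at most $2s_l$ at $z_l$, and at most $s/2\le1.02s_l$ at the points of (b). It is zero at $u^1$. By (5.3), the oracle is $\epsilon$-accurate.

Finally, $u^1$ has the gap $\chi w_1$. Every other evaluated point has, for some $l\le n$, the gap

$$1-y\ge\chi w_{l+1}-12w_l=(\chi-18)w_l\ge\chi w_n/2.$$

All these gaps exceed $\delta$ by the choice of $n$. □

**5.4. Consequences.**

*Remark* 5.4. (i) Fix $\chi\ge36$, $t_1\ge1$, and any $\epsilon\in(0,1/\chi]$, and let $\delta\downarrow0$. Consider problems (5.1) of all dimensions with the constants of Theorem 5.1. The worst-case exponent of $1/\delta$ for Algorithm 2.1 lies between $\chi/3$ and $80\chi+3$. With exact pricing, or with Step 2′, it is at most 3.

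(ii) Take $\epsilon=1/\chi$, $\delta=1/44$, and $t_1=1$. By (5.2), Theorem 5.1(ii) gives $2^{\Omega(\chi/\log\chi)}$ calls in dimension $O(\chi)$. Now multiply $h$ and its oracle by $\mu$. The feasible set is unchanged, but the constants become $\chi=2$, $G=3\mu$, and $\epsilon\le1$. Theorem 3.2 then gives $O(\mu^2)$ calls. Thus rescaling the constraint alone can turn a nearly exponential count into a polynomial one.

(iii) Step 2′ is compatible with primal recovery. Suppose that $f_*>-\infty$ in (5.1) and that the center moves infinitely often. At its $i$th move, write

$$\bar e(u)=\nu_i(f(u)-\tau^{(i)})+(uA-c)\lambda^i,$$

where $\nu_i\ge0$ and the entries of $\lambda^i\ge0$ together sum to 1. The targets are at least $f_*-\bar\mu\epsilon$, where $\bar\mu$ is the least multiplier. Summing (2.3) over $K$ moves, with $S:=\sum\nu_i$ and the current target $\tau$, gives

$$S(f(u)-\tau)+(uA-c)\textstyle\sum\lambda^i\ge-O(1)-|u-u^1|^2/2t_1\quad\text{for all }u\ge0.$$

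At $u=0$, since $c>0$, this shows that $S$ grows linearly in $K$. It also shows that $\bar\lambda:=\sum\lambda^i/S$ satisfies $c\bar\lambda\le-f_*+\bar\mu\epsilon+O(1/K)$. Taking $u$ to be $\sqrt S$ times a unit vector gives $A\bar\lambda\ge b-O(K^{-1/2})$.

(iv) We have not treated phase 1. The lower bound does not cover the optional stepsize updates of [Kiw08], and the constants in the two exponents do not match.
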